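# Strongly Polynomial Submodular and Bisubmodular Minimization with an Exact Certificate in $O(n^2\log n)$ Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a real-valued submodular function on $n$ elements. We give a deterministic algorithm that finds a minimizer of $f$, an optimal base, and an exact representation of that base as a convex combination of at most $n$ extreme bases. It uses $O(n^2\log n)$ evaluations of $f$ and $\tilde O(n^{4.5})$ further operations of exact real arithmetic, including square roots. Orlin's algorithm produces this output with $O(n^5)$ evaluations and $O(n^6)$ operations. Our bounds also hold for bisubmodular functions. For a submodular minimizer alone, the same evaluation bound is due to Ene and Nguyen.

## 1 Introduction

A function $f$ on the subsets of $V=\{1,\dots,n\}$ is *submodular* if

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\quad\text{for all }X,Y\subseteq V. \tag{1}$$

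We take $n\ge2$ and $f(\emptyset)=0$. Submodular function minimization (SFM) asks for a set $S$ of least value. The classical proof that $S$ is optimal is a convex combination of extreme bases that attains equality in Edmonds' duality theorem. We call such a combination a *certificate*. This paper shows that a minimizer and a certificate can be found together with $O(n^2\log n)$ evaluations.

We write EO for the time of one evaluation, and $\tilde O$ hides powers of $\log n$. We count arithmetic operations, comparisons and square roots on exact real numbers. "Strongly polynomial" means that this count and the number of evaluations are polynomial in $n$ alone. We do not analyze bit lengths.

The first strongly polynomial algorithm for SFM used the ellipsoid method [8]. Combinatorial algorithms followed in the work of Schrijver [18] and of Iwata, Fleischer and Fujishige [9]. Orlin [16] reached $O(n^5\,\mathrm{EO}+n^6)$ time, and his algorithm ends with a certificate. Kamiyama [13] recently obtained the same time with a fully combinatorial algorithm that keeps no convex combination.

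Cutting plane methods find a minimizer faster. Bounds of $\tilde O(n^3)$ evaluations appear in [14, 3, 10, 11]. Ene and Nguyen [6] reduced the number to $O(n^2\log n)$. Their additional time is $\tilde O(n^3)$ with randomization and $\tilde O(n^{\omega+1})$ without it, where $\omega$ is the matrix multiplication exponent.

These methods contract elements, or restrict to subspaces, on the strength of approximate information. The theorem of [6] accordingly supplies a minimizer but no certificate. The usual way to decompose a known base solves up to $n-1$ line searches. Even at the price of one minimization per line search, that route gives a bound of order $n^3\log n$ evaluations. Dadush, Végh and Zambelli [4] study exact dual solutions for general linear programs in the oracle model, with bounds that depend on a condition number.

Our algorithm finds a minimizer and a certificate in

$$O(n^2\log n)\,\mathrm{EO}+\tilde O(n^{4.5})$$

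time. This lowers both terms of Orlin's bound and retains his full output. We know of no earlier subcubic evaluation bound for that output. The same time suffices to decompose any given base, and to find a maximum common independent vector of two polymatroids.

The algorithm also minimizes bisubmodular functions, again with a certificate. For this larger class, McCormick and Fujishige [15] gave a combinatorial algorithm with time $O(n^7\,\mathrm{EO}\log n)$, and the general methods of [10, 11] give a minimizer with $\tilde O(n^3)$ evaluations.

We do not improve on [6] when only a submodular minimizer is wanted, and our algorithm is not combinatorial.

The method has two stages. The first contracts the ground set and records, up to a polynomial factor, the cost of undoing each contraction. These costs define coordinates in which every direction has an inverse polynomial margin against some extreme vector. The second stage uses that margin to obtain an exact certificate.

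Several ingredients are borrowed. Keeping the cuts after a contraction follows Jiang [10] and Ene and Nguyen [6]. The shift in Section 3 is the signed form of a device used in [7, 3]. We also use the inscribed ellipsoid method [19] and the sign argument of Bang [2].

## 2 The Base Polyhedron and Its Signed Extension

For $x\in\mathbb R^V$, put $x(S)=\sum_{v\in S}x(v)$ and $x^-(v)=\min\{0,x(v)\}$. The *base polyhedron* $B(f)$ consists of the vectors with $x(V)=f(V)$ and $x(S)\le f(S)$ for all $S$. Each linear order of $V$ determines a unique vector that agrees with $f$ on all prefixes of the order. This vector lies in $B(f)$ and is called an *extreme base* [5].

**Theorem 1** (*Edmonds* [5]). *If $f$ is submodular, then* $\max\{x^-(V):x\in B(f)\}=\min_S f(S)$.

A *signed set* is a vector $z\in\{-1,0,1\}^V$. Let $z\sqcup z'=\operatorname{sign}(z+z')$ and $z\sqcap z'=z+z'-(z\sqcup z')$. A function $F$ on signed sets, with $F(0)=0$, is *bisubmodular* if

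$$F(z)+F(z')\ge F(z\sqcup z')+F(z\sqcap z').$$

A *root* is a vector $\pm e_u$ or $\pm e_u\pm e_v$ with $u\ne v$. Up to sign there are $n^2$ roots.

A *signed order* $L$ lists $V$ as $v_1,\dots,v_n$ and assigns signs $\sigma_j\in\{-1,1\}$. Its *prefixes* $z_j$ and *links* $\rho_j$ are

$$z_j=\sum_{i\le j}\sigma_ie_{v_i},\qquad \rho_j=\sigma_je_{v_j}-\sigma_{j+1}e_{v_{j+1}}, \tag{2}$$

where the second term is omitted in the last link. Links are roots, and $\rho_j\cdot z_l$ is $1$ if $j=l$ and $0$ otherwise. Hence $p=\sum_j(\rho_j\cdot p)z_j$ for every $p\in\mathbb R^V$. We say that $L$ *sorts* $p$ if $\rho_j\cdot p\ge0$ for all $j$.

The *extreme vector* of $L$ is $y_L=\sum_jF(z_j)\rho_j$.

**Theorem 2** (*Signed greedy theorem*; see [17] and [7, Section 3.5]). *If $F$ is bisubmodular, then*

$$y_L\cdot z\le F(z)\quad\text{for every signed order }L\text{ and signed set }z. \tag{3}$$

We use no property of $F$ other than (3) and $F(0)=0$.

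To treat a submodular $f$, let $Z^+$ and $Z^-$ be the positive and negative supports of $z$, and set

$$F(z)=f(Z^+)+f(V\setminus Z^-)-f(V). \tag{4}$$

Given $L$, list its positive elements in order and then its negative elements in reverse order. The extreme base of this linear order agrees with $F$ on each $z_j$, so it equals $y_L$. Every base $y$ satisfies

$$y\cdot z=y(Z^+)+y(V\setminus Z^-)-f(V)\le F(z).$$

Thus (3) holds for (4).

## 3 Shifted Functions and Optimality Conditions

For $\mu\ge0$, define $h(z)=F(z)+\mu$ for $z\ne0$, and $h(0)=0$. Put

$$g_L=\sum_jh(z_j)\rho_j=y_L+\mu\sigma_1e_{v_1}.$$

By (3), $g_L\cdot z\le h(z)$ for all signed sets $z$. The function $H(p)=\max_Lg_L\cdot p$ is subadditive and positively homogeneous, and $H(z)\le h(z)$. If $L$ sorts $p$, then $p$ is a nonnegative combination of the prefixes of $L$, and therefore

$$H(p)=g_L\cdot p=\sum_jh(z_j)\,(\rho_j\cdot p). \tag{5}$$

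**Definition.** A signed set $z^*$, a shift $\mu\ge0$ and multipliers $\lambda$ satisfy the *optimality conditions* if

$$F(z^*)=-\mu,\qquad \lambda\ge0,\qquad \sum_L\lambda_L=1,\qquad \sum_L\lambda_Lg_L=0. \tag{6}$$

**Lemma 1 (Sufficiency).** Suppose that (6) holds, and let $x=\sum_L\lambda_Ly_L$. Then $z^*$ minimizes $F$, and $F(z^*)=-\|x\|_1$. If $F$ comes from (4), then the positive support $S$ of $z^*$ minimizes $f$, and $x^-(V)=f(S)$.

*Proof.* The last equation of (6) expresses $x$ as $-\mu$ times a convex combination of signed unit vectors. So $\|x\|_1\le\mu$. For every signed set $z$,

$$F(z)\ge x\cdot z\ge-\|x\|_1\ge-\mu,$$

and equality holds throughout at $z^*$.

In case (4), the first equality gives $x(S)=f(S)$. The second gives $x\le0$ on $S$ and $x\ge0$ elsewhere. Hence $x^-(V)=f(S)$, and Theorem 1 applies. ♦

Orlin's conditions also require $S$ to come first in every order. This can be arranged without changing any vector. If $\lambda_L>0$, then $S$ is tight for $y_L$. Tight sets are closed under union and intersection, so moving $S$ to the front, with relative orders preserved, gives the same extreme base.

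## 4 Inscribed Ellipsoids and Separated Points

Let $K\subseteq\mathbb R^d$ be a polytope with nonempty interior, and let $J(K)$ be its inscribed ellipsoid of maximum volume. Fix $\varepsilon=10^{-4}$. An ellipsoid

$$E=\{c+Bw:\|w\|_2\le1\}\subseteq K$$

is *good* if $\operatorname{vol}E\ge e^{-\varepsilon}\operatorname{vol}J(K)$. Its *core* is $\{c+Bw:\|w\|_2\le1/2\}$. Write $w_E(r)=\|B^{\mathsf T}r\|_2$.

We use the following result of Anstreicher [1]. Suppose that $K$ has $m$ constraints and lies between two balls about the origin whose radii have ratio $R$. Then a good ellipsoid can be computed in $O(m^{3.5}\log(mR))$ operations.

**Lemma 2 (Good Ellipsoids).** Let $E$ be good for $K$.

1. For $p,p'\in K$ and any $r$, we have $|r\cdot(p-p')|\le3d\,w_E(r)$.
2. If $K'\subseteq K$ and some point of the core is not interior to $K'$, then $\operatorname{vol}J(K')<e^{-\varepsilon}\operatorname{vol}J(K)$.

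*Proof.* Apply an affine map that makes $J(K)$ the unit ball. By John's theorem [12], $K$ lies in the ball of radius $d$. The theorem also gives unit vectors $u_i$ and weights $\alpha_i>0$ such that $u_i\cdot p\le1$ on $K$, and

$$\sum_i\alpha_iu_i=0,\qquad \sum_i\alpha_iu_iu_i^{\mathsf T}=I.$$

Consider any good ellipsoid, with $B$ chosen symmetric and positive definite. Since $c+Bu_i\in K$, the number $s_i=1-u_i\cdot c-u_i^{\mathsf T}Bu_i$ is nonnegative. Also $\sum_i\alpha_is_i=d-\operatorname{tr}B$. If $b_j$ are the eigenvalues of $B$, then

$$\sum_i\alpha_is_i+\sum_j(b_j-1-\ln b_j)=-\ln\det B\le\varepsilon.$$

All terms are nonnegative, so each $b_j<2$. On $(0,2]$ we have $b-1-\ln b\ge(b-1)^2/8$. Hence $\|B-I\|_F\le\sqrt{8\varepsilon}$.

Let $t_i=u_i^{\mathsf T}(B-I)u_i$. Then $c=-\sum_i\alpha_i(s_i+t_i)u_i$. By Cauchy–Schwarz,

$$\|c\|_2\le\varepsilon+\Big(\sum_i\alpha_it_i^2\Big)^{1/2}\le\varepsilon+\|B-I\|_F<0.03.$$

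So every good ellipsoid contains the ball of radius $0.9$, and its core lies in the ball of radius $0.6$. Part 1 follows from $w_E(r)\ge0.97\|r\|_2$. In Part 2, $K'$ cannot contain the ball of radius $0.9$, so it contains no ellipsoid that is good for $K$. ♦

In particular, start from $[-1,1]^d$ and repeatedly cut off a core point, or cut through it. If the cube $[-\theta,\theta]^d$ always survives, there are $O(d\log(1/\theta))$ cuts.

Next we find a core point that is well away from every root hyperplane. Put

$$k=\lceil(2n)^{1/6}\rceil,\qquad \eta=\tfrac12(48n^2k)^{-6}.$$

**Lemma 3 (Separated Point).** Let $E\subseteq[-1,1]^V$ be an ellipsoid and let $A\subseteq V$. Suppose that $w_E(r)\ge1/(3n)$ for every root supported on $A$. In $O(n^{3.5})$ operations we can find a core point $q$ with $|r\cdot q|\ge\eta$ for all these roots.

*Proof.* Let $N=2nk$. We begin with Bang's argument. Suppose we are given a point $p$, a radius $t$, and at most $N$ vectors $r_i$ with $w_E(r_i)\ge1/(3n)$. Set

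$$u_i=\frac{B^{\mathsf T}r_i}{w_E(r_i)},\qquad m_i=\frac{N\,r_i\cdot p}{t\,w_E(r_i)}.$$

Start with signs $s_i\in\{-1,1\}$ such that $s_im_i=|m_i|$, and write $U=\sum_is_iu_i$. While some $i$ has $s_i(m_i+u_i\cdot U)<1/2$, reverse that sign.

Each reversal raises $\|U\|_2^2+2\sum_is_im_i$ by more than $2$. This quantity can rise by at most $N^2$ in all. At termination, $w=(t/N)U$ satisfies

$$\|w\|_2\le t,\qquad |r_i\cdot(p+Bw)|\ge\frac{t}{6nN}\quad\text{for all }i. \tag{7}$$

Once the Gram matrix of the $u_i$ is known, a reversal takes $O(N)$ operations. The total work is $O(N^3)=O(n^{3.5})$.

Now consider the $2|A|$ *signed coordinates* $\pm p(u)$, $u\in A$. The difference of two of them is given by a root or twice a root. Let $\gamma_l=(48n^2k)^{-l}$. We construct $p_0=c,p_1,\dots,p_6$ with the following property:

> Any family of signed coordinates of $p_l$ that pairwise differ by less than $\gamma_l$ has at most $k^{6-l}$ members.

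This holds for $l=0$. Given $p_l$, sort its signed coordinates. Apply (7), with $t=\gamma_l/4$, to all pairs that are fewer than $k$ positions apart, and put $p_{l+1}=p_l+Bw$. These pairs now differ by at least $\gamma_{l+1}$. Since $E$ lies in the cube, each coordinate has moved by at most $\gamma_l/4$.

A family with differences below $\gamma_{l+1}$ at $p_{l+1}$ therefore had differences below $\gamma_l$ at $p_l$. It lay within $k^{6-l}$ consecutive positions, and its members were at least $k$ positions apart. So it has at most $k^{5-l}$ members.

Take $q=p_6$. Any two of its signed coordinates differ by at least $\gamma_6=2\eta$. The six radii sum to at most $1/2$, so $q$ is in the core. ♦

## 5 A Strongly Polynomial Algorithm

The first procedure maintains a set $A\subseteq V$ of *active* elements. Each $u\in A$ has a signed set $b_u$, its *block*. Blocks have disjoint supports, and $b_u(u)=1$. Let $W$ be their span, so that $p=\sum_{u\in A}p(u)b_u$ for $p\in W$.

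After a change of sign, a root supported on $A$ has the form $r=e_u$ or $r=e_u-se_v$ with $s=\pm1$. To *eliminate* $r$, we remove $u$ from $A$. In the second case we also replace $b_v$ by $b_v+sb_u$. This replaces $W$ by $W\cap r^\perp$.

To *sort the blocks by $q$*, list $A$ with signs so that $\sigma_1q(u_1)\ge\sigma_2q(u_2)\ge\dots\ge0$. This gives the *chain* of signed sets $z_j=\sum_{i\le j}\sigma_ib_{u_i}$, which spans $W$. Its links $\rho_j$ are formed from the $u_j$ as in (2).

The variables $z^*$ and $\mu=-F(z^*)$ are global, and $h$ always refers to the current $\mu$.

**Procedure Contract**
**begin**
&emsp;$A:=V$; $b_u:=e_u$ for all $u$; $K:=[-1,1]^V$; $\Lambda:=\infty$; $d:=0$; $C^*:=\emptyset$;
&emsp;**while** $A\ne\emptyset$ **do**
&emsp;&emsp;compute a good ellipsoid $E$ for $K$;
&emsp;&emsp;**if** some root $r$ supported on $A$ has $w_E(r)<1/(3n)$ **then**
&emsp;&emsp;&emsp;$d:=d+1$; $r_d:=r$; $\Lambda_d:=\Lambda$; $C_d:=C$; eliminate $r$;
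&emsp;&emsp;**else**
&emsp;&emsp;&emsp;find $q$ by Lemma 3, sort the blocks by $q$, and evaluate $F$ on the chain $(z_j)$;
&emsp;&emsp;&emsp;**if** $\min_jF(z_j)<-\mu$ **then** let $z^*$ be a best $z_j$ and set $\mu:=-F(z^*)$;
&emsp;&emsp;&emsp;$M:=\max_jh(z_j)$; $a:=\sum_jh(z_j)\rho_j$;
&emsp;&emsp;&emsp;**if** $M=0$ **then** set $C^*:=(z_j)$ and **return**;
&emsp;&emsp;&emsp;**if** $M<\Lambda$ **then** set $\Lambda:=M$ and $C:=(z_j)$;
&emsp;&emsp;&emsp;$K:=K\cap\{p:a\cdot p\le\eta M\}$;
&emsp;**end while**
**end**

By Lemma 2, no root passes the test while $K$ is the whole cube. Thus $C$ is defined and $\Lambda$ is finite before the first elimination.

We run Contract twice. The first run finds the minimum of $F$. The second is made with the correct shift throughout, and it records the numbers $\Lambda_i$. These define the *scaled coordinates*

$$\xi_i(p)=\Lambda_i\,(r_i\cdot p),\qquad i=1,\dots,d. \tag{8}$$

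The $r_i$ are linearly independent. If $g_L$ lies in their span, write $g_L=\sum_i\hat g_L(i)\Lambda_ir_i$. Then $g_L\cdot p=\hat g_L\cdot\xi(p)$.

Let $\beta=\eta/(48n^5)$ and $\kappa=\beta/(12n)$. For any nonzero $\xi\in\mathbb R^d$, Section 6 constructs a signed order $L$ such that $g_L$ lies in this span and

$$\hat g_L\cdot\xi\ \ge\ \beta\,\|\hat g_L\|_1\|\xi\|_\infty\ >\ 0. \tag{9}$$

**Algorithm Certify**
**begin**
&emsp;$z^*:=0$; $\mu:=0$; run Contract;
&emsp;run Contract again, keeping $z^*$ and $\mu$;
&emsp;**if** $d=0$ **then** give the signed order $C^*$ multiplier $1$;
&emsp;**else**
&emsp;&emsp;$Q:=[-1,1]^d$; compute a good ellipsoid $E$ for $Q$;
&emsp;&emsp;**while** some $i$ has $w_E(e_i)\ge1/(6n)$ **do**
&emsp;&emsp;&emsp;choose a core point $\xi$ that maximizes $|\xi_i|$;
&emsp;&emsp;&emsp;find $L$ satisfying (9), and store $a_L:=\hat g_L/\|\hat g_L\|_1$;
&emsp;&emsp;&emsp;$Q:=Q\cap\{\xi':a_L\cdot\xi'\le\kappa\}$; recompute $E$;
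&emsp;&emsp;**end while**
&emsp;&emsp;find positive numbers $\alpha_L$ with $\sum_L\alpha_La_L=0$;
&emsp;&emsp;let $\lambda_L$ be proportional to $\alpha_L/\|\hat g_L\|_1$, with sum $1$;
&emsp;output $z^*$, the orders, and $\lambda$;
**end**

Lemma 8 shows how to find the numbers $\alpha_L$.

## 6 The Scaled Coordinates and How to Choose $L$

**Lemma 4 (Contraction).** Each run of Contract evaluates $O(n\log n)$ chains. The first run ends with a minimizer $z^*$. In the second run $h\ge0$, the scales satisfy $\Lambda_1\ge\dots\ge\Lambda_d>0$, and

$$H(p)\ge\frac\eta2\,\|\xi(p)\|_\infty\quad\text{for all }p\in\mathbb R^V. \tag{10}$$

*Proof.* When a cut is added, all $h(z_j)$ are nonnegative, and $\rho_j\cdot q\ge\eta$ for every $j$. Hence $a\cdot q\ge\eta M>0$, so $q$ is not interior to the new polytope. Since $\|a\|_1\le2nM$, the cube $[-\eta/(2n),\eta/(2n)]^V$ survives every cut. Lemma 2 bounds the number of cuts by $O(n\log n)$.

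Extend the chain of an iteration to a signed order $L$ of $V$. Both $a$ and $g_L$ agree with $h$ on the chain, so they agree as linear functionals on $W$. Thus

$$a\cdot z\le h(z)\quad\text{for every signed set }z\in W. \tag{11}$$

Suppose that a signed set $z$ is in $K$ when $r$ is eliminated. Since $0\in K$, Lemma 2 gives $|r\cdot z|<1$. As $r\cdot z$ is an integer, it is zero. By induction, **a signed set $z$ stays in $K\cap W$ for as long as $h(z)\le\eta M$ at every cut.**

Suppose that some $z$ is strictly better than the final $z^*$ of the first run. Then $z\ne0$ and $h(z)<0$ throughout, so $z$ remains in $W$. The run cannot end with $A=\emptyset$, since then $W=\{0\}$. It cannot end with $M=0$, since then $a=0$, contrary to (11). So $z^*$ is a minimizer.

In the second run, $\mu$ is therefore constant and $h\ge0$. The variable $\Lambda$ is positive and nonincreasing. Every cut made before elimination $i$ has $M\ge\Lambda_i$. Thus $h(z)\le\eta\Lambda_i$ implies $r_i\cdot z=0$. Since $|r_i\cdot z|\le2$, every signed set satisfies

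$$h(z)\ge\frac\eta2\,\Lambda_i|r_i\cdot z|.$$

Substituting this into (5) and using the triangle inequality gives (10). ♦

From now on we refer to the second run and assume that $d\ge1$. Let $W_i$ be the subspace orthogonal to $r_1,\dots,r_i$. The procedure gives us two facts.

6.1. The chain $C_i$ has $h\le\Lambda_i$ on all its members, and its span contains $W_{i-1}$.

6.2. The chain $C^*$, which may be empty, has $h=0$ on all its members and spans $W_d$.

If a root $r$ is orthogonal to $W_d$, its *level* $\ell(r)$ is the least $i$ such that $r$ is orthogonal to $W_i$.

**Lemma 5.** Such a root can be written as $r=\sum_{j\le\ell(r)}c_jr_j$ with all $|c_j|\le2$.

*Proof.* After $i$ eliminations, each unit vector has the form $\sum_{j\le i}c_jr_j+e'$. Here $c_j\in\{-1,0,1\}$, and $e'$ is zero or a signed unit vector of an active element. This follows inductively by substituting $e_u=r_i$ or $e_u=r_i+se_v$.

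Apply this with $i=\ell(r)$ to the one or two terms of $r$. The remainder is supported on the active elements and is orthogonal to every block. It is therefore zero. ♦

Sorting a point $p$ does not by itself give (9). Two nearly equal coordinates of $p$ may be in an order that makes $g_L$ enormous. We will separate such coordinates by moving along the chains $C_i$, on which $H$ is known to be small.

**Lemma 6 (Cheap Perturbation).** Given $p\in\mathbb R^V$ and $\delta>0$, we can find in $\tilde O(n^3)$ operations a vector $\pi$ such that $H(\pi)\le n^2\delta$ and

$$|r\cdot(p+\pi)|\ge\frac{\delta}{2n^2\Lambda_{\ell(r)}}\quad\text{for every root }r\perp W_d. \tag{12}$$

*Proof.* We modify $p$ in rounds $i=1,\dots,d$. Let $C_i=(z_1,\dots,z_s)$, and put $z_0=0$ and $\tau=\delta/\Lambda_i$. The differences $z_j-z_{j-1}$ are signed sets with disjoint supports. For $j=1,\dots,s$, we add $t_j(z_j-z_{j-1})$ to the current point, where

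$$t_j\in[(s-j)\tau,\ (s-j+1)\tau].$$

To choose $t_j$, consider the roots $r$ for which $j$ is the last index with $r\cdot(z_j-z_{j-1})\ne0$. This inner product is a nonzero integer. So the values of $t_j$ that would leave the inner product of $r$ with the current point below $\tau/(2n^2)$ in absolute value form an open interval of length at most $\tau/n^2$.

At most $n^2$ such intervals cannot cover a closed interval of length $\tau$. We find an uncovered value by sorting their endpoints. At the end of the round, every root not orthogonal to the span of $C_i$ has inner product at least $\delta/(2n^2\Lambda_i)$ in absolute value with the current point.

The $t_j$ are nonnegative and nonincreasing. The vector added in the round is thus a nonnegative combination of the $z_j$, with coefficients summing to $t_1\le n\tau$. By 6.1, its $H$-value is at most $n\delta$. Subadditivity gives $H(\pi)\le n^2\delta$.

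Finally, let $r\perp W_d$. Let $i$ be the last round in which $r$ is not orthogonal to the span of $C_i$. By 6.1, this round exists and $i\ge\ell(r)$. Later rounds do not change the inner product with $r$, and $\Lambda_i\le\Lambda_{\ell(r)}$. This proves (12). ♦

**Lemma 7 (Margin).** Given $\xi\ne0$, we can find a signed order $L$ with $g_L\perp W_d$ that satisfies (9), using $n$ evaluations of $F$ and $\tilde O(n^3)$ operations.

*Proof.* Scale so that $\|\xi\|_\infty=1$, and solve $\xi(p)=\xi$. Apply Lemma 6 with $\delta=\eta/(8n^2)$. Then $H(\pi)\le\eta/8$, and (10) gives $\|\xi(\pi)\|_\infty\le1/4$.

Let $p^*$ be the sum of the members of $C^*$. Choose $T>2\|p+\pi\|_\infty$, and let $L$ sort

$$p'=p+\pi+Tp^*.$$

By the choice of $T$, every member of $C^*$ is a prefix of $L$. By 6.2, we then have $g_L\perp W_d$, and in particular $g_L\cdot p^*=0$.

Let $z_j$ be a prefix with $h(z_j)>0$. It is not in $C^*$. Its link $\rho_j$ is orthogonal to all other prefixes, and hence to $W_d$. Summing over these prefixes, Lemma 5 gives

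$$\|\hat g_L\|_1\le\sum_j\frac{2n\,h(z_j)}{\Lambda_{\ell(\rho_j)}}.$$

On the other hand, (5) and (12) give

$$H(p')\ge\sum_j\frac{\delta\,h(z_j)}{2n^2\Lambda_{\ell(\rho_j)}}\ge\frac{\delta}{4n^3}\,\|\hat g_L\|_1. \tag{13}$$

Since $\xi(p^*)=0$, we have $\|\xi(p')\|_\infty\ge3/4$. So (10) gives $H(p')\ge3\eta/8$. Also $g_L\cdot\pi\le H(\pi)\le\eta/8$. Consequently

$$\hat g_L\cdot\xi=g_L\cdot p=H(p')-g_L\cdot\pi\ge\tfrac23H(p')>0.$$

Together with (13), this proves (9), because $\delta/(6n^3)=\beta$. ♦

## 7 Proof of Correctness and Time Bound

**Theorem 3.** *There is a deterministic algorithm that performs either of the following tasks with $O(n^2\log n)$ evaluations and $\tilde O(n^{4.5})$ operations of exact real arithmetic.*

1. *Given a real-valued submodular $f$ with $f(\emptyset)=0$, it finds a minimizer $S$ and a base $x$ with $x^-(V)=f(S)$. It expresses $x$ exactly as a convex combination of at most $n$ extreme bases, whose orders it supplies.*
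2. *Given a real-valued bisubmodular $F$ with $F(0)=0$, it finds a minimizer $z^*$ and a vector $x$ with $-\|x\|_1=F(z^*)$. It expresses $x$ exactly as a convex combination of at most $n+1$ extreme vectors, whose signed orders it supplies.*

One more lemma is needed.

**Lemma 8 (Exact Multipliers).** The while loop of Certify stores $m=O(n\log n)$ vectors. Positive numbers $\alpha_L$ with $\sum_L\alpha_La_L=0$ exist, and they can be found in $\tilde O(n^4)$ operations.

*Proof.* Each chosen core point has $\|\xi\|_\infty\ge1/(12n)$. By (9), it satisfies $a_L\cdot\xi\ge\kappa$. Since $\|a_L\|_1=1$, the cube $[-\kappa,\kappa]^d$ survives every cut. Lemma 2 gives $m=O(n\log n)$.

When the loop ends, Lemma 2 also gives $Q\subseteq[-1/2,1/2]^d$. By convexity, the constraints of the initial cube are then redundant. So the stored inequalities alone define the bounded polytope $Q$, and the $a_L$ span $\mathbb R^d$.

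We now use the standard dual estimate from Newton's method. For $\xi$ in the interior of $Q$, let $s_L=\kappa-a_L\cdot\xi$ and $\Phi(\xi)=-\sum_L\ln s_L$. Every slack is at most $1$, so $\Phi\ge0$. Also $\Phi(0)=m\ln(1/\kappa)$.

Starting at $\xi=0$, solve

$$\Big(\sum_L\frac{a_La_L^{\mathsf T}}{s_L^2}\Big)\Delta=-\sum_L\frac{a_L}{s_L}.$$

Put $t_L=a_L\cdot\Delta/s_L$ and $\nu=\max_L|t_L|$. The system says exactly that

$$\sum_L\frac{1+t_L}{s_L}\,a_L=0. \tag{14}$$

If $\nu<1$, then (14) provides the required numbers.

Otherwise, replace $\xi$ by $\xi+\theta\Delta$, where $\theta=1/(2\nu)$. This point is still interior. Taking the inner product of (14) with $\Delta$ gives $\sum_Lt_L=-\sum_Lt_L^2$. Since $-\ln(1-t)\le t+t^2$ for $|t|\le1/2$, the change in $\Phi$ is at most

$$-\theta(1-\theta)\sum_Lt_L^2\le-\frac\nu4\le-\frac14.$$

There are thus $O(m\log n)$ steps, each taking $O(mn^2)$ operations. ♦

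*Proof of Theorem 3.* In Part 1 we apply Certify to the function (4). Each evaluation of that function costs two evaluations of $f$.

By Lemma 4, $z^*$ is a minimizer. If $d=0$, then $C^*$ is a full signed order and its vector $g_L$ is zero. If $d\ge1$, then Lemma 8 gives $\sum_L\lambda_L\hat g_L=0$. All stored $g_L$ lie in the span of the $r_i$, so $\sum_L\lambda_Lg_L=0$. In both cases (6) holds, and Lemma 1 gives the stated equalities.

The usual proof of Carathéodory's theorem reduces the combination to affinely independent vectors in $O(mn^3)$ operations. At most $n+1$ vectors remain. At most $n$ remain in Part 1, because all bases lie in one hyperplane.

The work consists of the following parts.

1. The two runs of Contract and the loop of Certify evaluate $O(n\log n)$ chains, each with at most $n$ members. This gives $O(n^2\log n)$ evaluations.
2. There are $O(n\log n)$ computations of good ellipsoids. Each polytope has $O(n\log n)$ constraints and lies between balls about the origin whose radii have polynomial ratio. By [1], the total is $\tilde O(n^{4.5})$.
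3. Testing the roots and applying Lemma 3 or Lemma 7 takes $\tilde O(n^{3.5})$ operations per iteration. The total is again $\tilde O(n^{4.5})$.
4. Finding and reducing the multipliers takes $\tilde O(n^4)$ operations. ♦

**Corollary 1 (Decomposing a Base).** Given a submodular $f$ and a vector $x$, we can, within the bounds of Theorem 3, decide whether $x\in B(f)$. If it is, we can express it exactly as a convex combination of at most $n$ extreme bases.

*Proof.* With $F$ as in (4), the function $F(z)-x\cdot z$ satisfies (3), and its extreme vectors are $y_L-x$. Its minimum is zero if $x\in B(f)$. For the converse, take $z$ to be the indicator of any set, and then the negative of the indicator of $V$. When the minimum is zero, Certify returns $\mu=0$, and (6) reads $\sum_L\lambda_Ly_L=x$. Reduce the combination as before. ♦

**Corollary 2 (Polymatroid Intersection).** Let $f_1$ and $f_2$ be nondecreasing submodular functions that vanish at $\emptyset$. Within the bounds of Theorem 3, we can maximize $w(V)$ subject to $w\ge0$ and $w(X)\le\min\{f_1(X),f_2(X)\}$ for all $X$, obtaining an optimal vector $w$.

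*Proof.* Apply Theorem 3 to $f(X)=f_1(X)+f_2(V\setminus X)-f_2(V)$. The extreme base of $f$ for an order is that of $f_1$ for the same order, minus that of $f_2$ for the reverse order. The certificate therefore yields $x=x_1-x_2$ with $x_i\in B(f_i)$.

Both bases are nonnegative, so their componentwise minimum $w=x_2+x^-$ is feasible. It satisfies

$$w(V)=f_2(V)+f(S)=f_1(S)+f_2(V\setminus S).$$

The right side is an upper bound on the value of every feasible vector. ♦

The algorithm examines $O(n\log n)$ orders, and a certificate may need $n$ of them. For example, let $f(S)=\min\{|S|,1\}-|S|/n$. Its only optimal base is $0$, and every representation of $0$ uses all $n$ extreme bases. The number of orders examined is therefore within a factor $O(\log n)$ of the least possible in the worst case.
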